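# Cartesian Products of Average-Reward MDPs with Coupled Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization in a Cartesian product of $m$ Markov decision processes (MDPs) whose reward is not a sum of local rewards. For additive rewards, Talebi, Jonsson and Maillard (2021) bound the regret through the base MDPs alone. For coupled rewards, existing bounds involve a diameter of the product, which can be exponential in $m$, or a bias span with no known local bound. We prove such a bound for every reward. Suppose each base MDP has $S$ states, $A$ actions and *deadline diameter* $\bar D$, a local quantity measuring how hard it is to be in a given state at a given time. Then the optimal bias varies along each factor by $O(\bar D\sqrt S\log\log S)$, and this is tight up to the $\log\log S$ factor. We deduce a regret bound with leading term $\widetilde O(m^{3/2}S^{3/4}\sqrt{\bar DAT})$, and prove a lower bound of $\Omega(S^{3/4}\sqrt{\bar DAT})$ using logarithmically many factors. Coupling the rewards thus raises the optimal exponent of $S$ from $1/2$ to $3/4$.

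## 1 INTRODUCTION

In reinforcement learning under the average-reward criterion, a learner controls an unknown MDP along a single trajectory. The cost of a mistake depends on how long it takes to recover from it, so regret bounds involve the diameter of the MDP or the span of its optimal bias function. In a factored MDP (FMDP), these quantities can be exponentially large even when there are few parameters to learn.

The simplest FMDP is a Cartesian product, in which each factor moves independently under its own action. If the reward is a sum of local rewards, the problem splits, and Talebi et al. (2021, Theorem 2) obtain a regret bound involving only the base MDPs. Their RiverSwim experiments, however, add a reward for a joint state, and the bias then no longer splits. This suggests a question: *how much harder can a reward function alone make a Cartesian product?*

**Related Work.** Regret bounds for episodic FMDPs begin with Osband and Van Roy (2014). In the average-reward setting, the oracle-efficient algorithms of Xu and Tewari (2020) and Rosenberg and Mansour (2021) have regret linear in the global diameter $D$. DBN-UCRL (Talebi et al., 2021) replaces $D$ by a factored diameter in the leading term. Xu and Tewari (2020) also give a bound linear in the *factored span*, assumed known. They bound this span locally for additive products, and by $mD$ in general.

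Products with coupled rewards are known in planning as transition-independent multi-agent MDPs (Scharpff et al., 2016). For related models, guarantees polynomial in the number of agents assume additive rewards together with a contraction condition (Qu et al., 2020) or mixing under all policies (Wu et al., 2026). Chandrasekaran and Tewari (2021) use arrival at a prescribed time to switch between policies in a single MDP. To our knowledge, no earlier result bounds the bias of a product through the connectivity of its factors for arbitrary rewards.

For tabular MDPs the optimal regret is $\widetilde\Theta(\sqrt{\mathrm{sp}(h^\star)SAT})$ (Jaksch et al., 2010; Boone and Zhang, 2024; Zamir et al., 2026). Our regret analysis adapts techniques from this line of work.

**Outline and Contributions.** Section 2 defines the model and Section 3 the algorithm. Section 4 states three results. Theorem 1, the main one, bounds the bias along each factor, whatever the reward and the other factors. Theorem 2 turns this into a regret bound. Theorem 3 shows that both bounds have the right dependence on $S$ and $\bar D$. The proofs are in the appendices.

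**Notations.** We write $[n]=\{1,\dots,n\}$ and $\mathrm{sp}(f)=\max f-\min f$. The mean and standard deviation of $f$ under $P(\cdot|x)$ are $Pf(x)$ and $\sigma_x(f)$. The symbols $O$ and $\lesssim$ hide universal constants, and $\widetilde O$ also hides logarithms. Logarithms are natural unless indicated.

## 2 PROBLEM FORMULATION

**Products with Coupled Rewards.** For $i\in[m]$, let $M_i=(\mathcal S_i,\mathcal A_i,P_i)$ be a *base MDP* with $2\le S_i\le S$ states and at most $A$ actions. Their product has state space $\mathcal S=\prod_i\mathcal S_i$, action space $\mathcal A=\prod_i\mathcal A_i$ and transition function
$$P(s'|s,a)=\prod_{i=1}^mP_i\big(s'[i]\,\big|\,s[i],a[i]\big).$$
For $x=(s,a)\in\mathcal X:=\mathcal S\times\mathcal A$, put $x[i]=(s[i],a[i])$. The mean reward $\mu:\mathcal X\to[0,1]$ is arbitrary. Policies may be randomized and history-dependent.

The products we consider are communicating. Hence the optimal gain $g^\star$ and some bias function $h^\star$ satisfy (Puterman, 1994)
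$$g^\star+h^\star(s)=\max_a\big\{\mu(s,a)+Ph^\star(s,a)\big\}.\tag{1}$$
Let $\mathrm{sp}_i(h^\star)$ be the largest difference of $h^\star$ between two states that differ only in factor $i$. The sum $\sum_i\mathrm{sp}_i(h^\star)$ is the factored span, and it is at least $\mathrm{sp}(h^\star)$.

**Regret Minimization.** The learner does not know the $P_i$. We allow two models of the reward.

- *Factored rewards:* $\mu(x)=\frac1\ell\sum_{j\in[\ell]}\mu_j(x[Z_j])$. The scopes $Z_j$ are known and may involve several base MDPs. The $\mu_j$ are unknown, and a sample in $[0,1]$ of each is observed at every step. Put $R=\sum_j|\mathcal X[Z_j]|$.
- *Known rewards:* $\mu$ is arbitrary and given. Put $R=0$ and $\ell=1$.

The regret is $\mathfrak R(T)=Tg^\star-\sum_{t\le T}r_t$, where $r_t$ is the reward collected at time $t$.

## 3 THE Prod-UCRL ALGORITHM

### 3.1 Estimates and Confidence Widths

Prod-UCRL uses the episodes of DBN-UCRL. At the start of an episode, let $N_i(\cdot)$ and $N^r_j(\cdot)$ be the visit counts of transition factor $i$ and reward factor $j$, replaced by $1$ when they are zero. Let $\widehat P_i$ and $\widehat\mu_j$ be the empirical estimates, chosen arbitrarily where there are no data. Let $\widehat P$ be the product of the $\widehat P_i$, with standard deviations $\widehat\sigma_x$. Define
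$$L=\log\big(2mSA(R+1)T\big),\qquad \Gamma=\big((m+S)mSA+R\big)L^2,\qquad B=\sqrt T/\Gamma,$$
$$\nu(x)=\sum_{i=1}^m\frac1{N_i(x[i])},\qquad \eta(x)=4mL\,\nu(x),\qquad\bar\eta(x)=4(m+S)L\,\nu(x).$$
The optimistic reward is $\widetilde\mu=\frac1\ell\sum_j\big(\widehat\mu_j+\sqrt{L/N^r_j}\big)$, or $\widetilde\mu=\mu$ if the reward is known. For $h:\mathcal S\to[0,B]$, put
$$Q(x;h)=\widetilde\mu(x)+\widehat Ph(x)+\widehat\sigma_x(h)\sqrt{\eta(x)}+2B\bar\eta(x).$$

### 3.2 Prod-UCRL: Pseudo-code

> **Algorithm 1.** Input: the horizon $T$. For episodes $k=1,2,\dots$:
>
> 1. Compute the counts and estimates.
> 2. Choose $h_k\in[0,B]^{\mathcal S}$ maximizing $\min_s\{\max_aQ(s,a;h)-h(s)\}$.
> 3. Play $a_t\in\arg\max_aQ(s_t,a;h_k)$ until, for some entry of some factor, the number of visits in this episode reaches the count from step 1.

Optimism under a span constraint goes back to Bartlett and Tewari (2009). A cap growing like $\sqrt T$, which removes the need to know the span, is used by Zamir et al. (2026). We make no claim that step 2 is computationally efficient.

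## 4 BIAS AND REGRET ANALYSIS

**Deadline Diameter.** Ordinary diameters cannot control a coupled product. Take two copies of an uncontrolled two-state chain that switches state with probability $1-\varepsilon\ge\frac12$, and pay $1$ when they agree. Both diameters are at most $2$, yet $\mathrm{sp}(h^\star)=1/(4\varepsilon(1-\varepsilon))$. The time at which a factor can reach a state therefore matters.

**Definition 1 (Deadline Diameter).** For an MDP $M$ with state process $(X_t)_{t\ge0}$, let
$$p_n(M)=\min_{x,y}\max_\pi\mathbb P^\pi(X_n=y\mid X_0=x),\qquad\bar D(M)=\min_{n\ge1}\frac n{p_n(M)}.$$

We assume throughout that $\bar D_i:=\bar D(M_i)\le\bar D<\infty$. The next lemma relates this quantity to ordinary diameters.

**Lemma 1.** *Let $M$ have at least two states, and let $D^{(2)}$ be the diameter of $M\times M$.*

1. *$D(M)\le\bar D(M)$, and any product of MDPs with finite deadline diameters is communicating.*
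2. *If some action keeps some state fixed with probability one, then $\bar D(M)\le32D(M)^2$.*
3. *$\sqrt{D^{(2)}}\le\bar D(M)\lesssim (D^{(2)})^3\log^2(2D^{(2)})$.*

Part 2 is essentially due to Chandrasekaran and Tewari (2021), and covers RiverSwim. By part 3, when the product consists of $m\ge2$ identical factors, our assumption says exactly that it is communicating. The deadline diameter can be exponentially smaller than the diameters used so far. For $m$ fair coins tossed anew at every step, $\bar D_i=2$, while the global and factored diameters equal $2^m$.

**Bias Bound for Arbitrary Rewards.** Put $\kappa(S)=\lceil\log_2(1+\log S)\rceil$.

**Theorem 1.** *For every reward $\mu:\mathcal X\to[0,1]$, every solution of (1) and every $i\in[m]$,*
$$\mathrm{sp}_i(h^\star)\le10\,\kappa(S_i)\,\bar D_i\sqrt{S_i}.$$
*In particular, $\mathrm{sp}(h^\star)\le10\,\kappa(S)\,m\bar D\sqrt S$.*

A displaced factor has to rejoin an optimal trajectory whose future depends on the noise of all the other factors. Guessing where that trajectory will be may succeed with probability only $1/S_i$. The following lemma improves this to about $1/\sqrt{S_i}$.

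**Lemma 2 (Splicing).** *Let $M'$ and $M''$ be finite MDPs, where $M'$ has $S\ge2$ states. Let $\pi=(\pi',\pi'')$ be a stationary deterministic policy of $M'\times M''$, and let $n=\kappa(S)n_0$ with $n_0\ge1$. Let $G$ be a set of $n$-step paths from $(x_0,z_0)$ that has probability at least $1/2$ under $\pi$.*

*For every $y_0$ there is a controller, started at $(y_0,z_0)$ and allowed to abort, that writes down a path $(X_t,Z_t)$ from $(x_0,z_0)$ in which $Z_t$ is the true state of $M''$, and that has the following properties.*

*(a) At each time $t$ before it aborts, the path written so far extends to a member of $G$, and the action played in $M''$ is $\pi''(X_t,Z_t)$.*

*(b) With probability at least $p_{n_0}(M')/(2\sqrt{eS})$, it completes a path in $G$ without aborting and the true state of $M'$ at time $n$ is $X_n$.*

The proof takes two copies of the trajectory that end in the same state of $M'$. Imposing this agreement costs at most $\log S$ in relative entropy. The real system runs the $M'$-part of one copy and the $M''$-part of the other, and the remaining two parts are simulated. Exchanging the copies exchanges real and simulated parts, so the real parts bear at most half of the cost. A related square root appears in Goldreich, Goldwasser and Linial (1998): in a two-party protocol, one party can force an outcome of probability $p$ with probability at least $\sqrt p$.

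**Regret Upper Bound.**

**Theorem 2.** *With $\Lambda=\mathrm{sp}(h^\star)$, Prod-UCRL satisfies*
$$\mathbb E\,\mathfrak R(T)\lesssim mL\sqrt{(1+\Lambda)SAT}+L\sqrt{RT/\ell}+\Lambda^2\Gamma^2.$$
*Consequently, by Theorem 1,*
$$\mathbb E\,\mathfrak R(T)=\widetilde O\Big(m^{3/2}S^{3/4}\sqrt{\bar DAT}+\sqrt{RT/\ell}+m^2\bar D^2S\,\Gamma^2\Big).$$

No term involves the global or factored diameter, and the algorithm knows neither $\bar D$ nor $\Lambda$.

**Regret Lower Bound.**

**Theorem 3.** *There are universal constants $c_0,D_0>0$ with the following property. Let $D_0\le\bar D\le\sqrt S$, $A\ge S$ and $T\ge\bar DS^{3/2}A$. For every algorithm, there are a product of $m\le\frac12\log_2S$ base MDPs, a known reward and an initial state such that*
$$\mathbb E\,\mathfrak R(T)\ge c_0\,S^{3/4}\sqrt{\bar DAT}\qquad\text{and}\qquad\mathrm{sp}_1(h^\star)\ge c_0\,\bar D\sqrt S.$$
*Each base MDP has at most $S$ states, $A$ actions, deadline diameter at most $\bar D$, and at most three next states per state-action pair.*

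Consider this range of parameters, with known rewards and at most $\log_2S$ factors. For $T$ above a polynomial threshold, Theorems 2 and 3 show that the minimax regret is
$$\widetilde\Theta\big(S^{3/4}\sqrt{\bar DAT}\big).$$
With additive rewards, running an optimal tabular algorithm on each factor gives $\widetilde O(\sqrt{\bar DSAT})$. So coupling costs a factor $S^{1/4}$, and Theorem 2 of Talebi et al. (2021) cannot be extended unchanged to coupled rewards by any algorithm.

**Remark 1.** In the instances of Theorem 3, the span is at least of order $2^m\bar D$. A reward alone can thus make the span exponential in the number of factors. Theorem 1 shows that this growth stops at about $\frac12\log_2S$ factors.

## 5 CONCLUSIONS

The bias of a Cartesian product admits a local bound for every reward, at the price of a factor $\sqrt S$. This price is unavoidable, and it leads to the regret exponent $3/4$. We have not determined the optimal polynomial dependence on $m$, or whether the factor $\kappa(S)$ is needed. The lower bound also leaves open the ranges $A<S$ and $\bar D>\sqrt S$.

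## References

- P. Bartlett and A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. UAI, 2009.
- V. Boone and Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. NeurIPS, 2024.
- G. Chandrasekaran and A. Tewari. Learning in online MDPs: Is there a price for handling the communicating case? arXiv:2111.02024, 2021.
- O. Goldreich, S. Goldwasser and N. Linial. Fault-tolerant computation in the full information model. SIAM J. Comput., 1998.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.
- N. Komarov and P. Winkler. Capturing the drunk robber on a graph. arXiv:1305.4559, 2013.
- I. Osband and B. Van Roy. Near-optimal reinforcement learning in factored MDPs. NeurIPS, 2014.
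- M. Puterman. *Markov Decision Processes.* Wiley, 1994.
- G. Qu, Y. Lin, A. Wierman and N. Li. Scalable multi-agent reinforcement learning for networked systems with average reward. NeurIPS, 2020.
- A. Rosenberg and Y. Mansour. Oracle-efficient regret minimization in factored MDPs with unknown structure. NeurIPS, 2021.
- J. Scharpff, D. Roijers, F. Oliehoek, M. Spaan and M. de Weerdt. Solving transition-independent multi-agent MDPs with sparse interactions. AAAI, 2016.
- M. S. Talebi, A. Jonsson and O.-A. Maillard. Improved exploration in factored average-reward MDPs. AISTATS, 2021.
- T. Wu, M. Zurek, W. Wang and Q. Xie. Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095, 2026.
- Z. Xu and A. Tewari. Reinforcement learning in factored MDPs: Oracle-efficient algorithms and tighter regret bounds for the non-episodic setting. NeurIPS, 2020.
- G. Zamir, M. Zurek and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.
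- *A minimax theory for strictly feasible reinforcement learning in factored CMDPs.* arXiv:2612.09261, 2026.

## A PROOF OF THE BIAS BOUND

### A.1 Proof of Lemma 2

Let $\mathbb P$ be the law of the path $\omega=(X_t,Z_t)_{0\le t\le n}$ under $\pi$, and let $\mathbb G=\mathbb P(\cdot\mid G)$. Write $\kappa=\kappa(S)$.

**Choice of a starting time.** For $0\le k\le\kappa$, let $\mathsf H_k$ be the conditional entropy under $\mathbb G$ of $X_n$ given the path up to time $n-kn_0$. Then $\mathsf H_0=0$ and $\mathsf H_k\le\log S$. Some $k\in[\kappa]$ satisfies
$$\mathsf H_k-\tfrac12\mathsf H_{k-1}\le\tfrac12(1+\log S),\tag{2}$$
since otherwise induction gives $\mathsf H_\kappa>(1-2^{-\kappa})(1+\log S)\ge\log S$. Fix such a $k$, and put $t_1=n-kn_0$ and $t_2=t_1+n_0$. Split a path as $\omega=(\omega_0,\omega_1,\omega_2)$ along the time intervals $[0,t_1]$, $(t_1,t_2]$ and $(t_2,n]$.

**Two copies.** Let $\mathbb Q$ be the law of a pair $(\omega,\bar\omega)$ of paths, each with law $\mathbb G$, that share $\omega_0$ and $X_n$ and are conditionally independent given these. It is invariant under exchanging the two paths. On its support,
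$$\mathbb Q(\omega,\bar\omega)=\mathbb G(\omega_0)\,\frac{\mathbb G(\omega_1,\omega_2|\omega_0)\,\mathbb G(\bar\omega_1,\bar\omega_2|\omega_0)}{\mathbb G(X_n|\omega_0)}.\tag{3}$$

**The controller.** It records both paths, and aborts as soon as its record has $\mathbb Q$-probability zero.

1. At times $t<t_2$, it plays $\pi''(X_t,Z_t)$ in $M''$ and observes $Z_{t+1}$. It simulates $X_{t+1}\sim P'(\cdot|X_t,\pi'(X_t,Z_t))$ with private randomness.
2. In $M'$ it plays a fixed action until time $t_1$. It then draws $\bar\omega_1\sim\mathbb G(\cdot|\omega_0)$ and steers $M'$ so as to be in $\bar X_{t_2}$ at time $t_2$. It aborts if this fails.
3. At times $t_2\le t<n$, the true state is $(\bar X_t,Z_t)$. It plays $\pi'(\bar X_t,\bar Z_t)$ in $M'$ and $\pi''(X_t,Z_t)$ in $M''$, and records the next true state as $(\bar X_{t+1},Z_{t+1})$. It then draws $(X_{t+1},\bar Z_{t+1})$ from $\mathbb Q$, conditionally on the whole record.

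Property (a) follows from the abort rule. If the controller never aborts, then $\omega\in G$ and the true state $\bar X_n$ equals $X_n$. It remains to bound the probability of never aborting.

**Success probability.** For $t\ge t_2$, let $\mathcal H_t$ denote both paths up to time $t$. Let $q_t$ be the law of the next true state in step 3. Given $(\omega_0,\omega_1,\bar\omega_1)$, step 2 succeeds with probability at least $p:=p_{n_0}(M')$, because it uses only the noise of the true $M'$. Hence each pair in the support of $\mathbb Q$ is completed with probability at least $p\,\mathbb W(\omega,\bar\omega)$, where
$$\mathbb W=\mathbb P(\omega_0,\omega_1)\,\mathbb G(\bar\omega_1|\omega_0)\prod_{t=t_2}^{n-1}q_t(\bar X_{t+1},Z_{t+1})\,\mathbb Q(X_{t+1},\bar Z_{t+1}\mid\mathcal H_t,\bar X_{t+1},Z_{t+1}).$$
By Jensen's inequality, the success probability is at least
$$p\,\mathbb E_{\mathbb Q}[\mathbb W/\mathbb Q]\ge p\exp\big(-\mathbb E_{\mathbb Q}\log(\mathbb Q/\mathbb W)\big).\tag{4}$$

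Let $d_1$ be the relative entropy of $\mathbb G$ with respect to $\mathbb P$ for the path up to time $t_2$. Put $d_2=\mathrm{KL}(\mathbb G\|\mathbb P)-d_1$, so that $d_1+d_2\le\log2$. Let $I$ be the conditional mutual information under $\mathbb Q$ of $\omega_1$ and $\bar\omega_1$ given $\omega_0$. The chain rule gives
$$\mathbb E_{\mathbb Q}\log\frac{\mathbb Q}{\mathbb W}=d_1+I+\sum_{t=t_2}^{n-1}\gamma_t,\qquad\gamma_t=\mathbb E_{\mathbb Q}\log\frac{\mathbb Q(\bar X_{t+1},Z_{t+1}|\mathcal H_t)}{q_t(\bar X_{t+1},Z_{t+1})}.$$

Let $\bar q_t$ be $q_t$ with the two paths exchanged. Since $M'\times M''$ is a product, $q_t\otimes\bar q_t$ is the law of the next step of two independent paths following $\pi$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the two marginals. Apply this to the pairs $(\bar X_{t+1},Z_{t+1})$ and $(X_{t+1},\bar Z_{t+1})$, given $\mathcal H_t$. By the symmetry of $\mathbb Q$, both marginal terms have expectation $\gamma_t$. Summing over $t$ and using (3),
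$$2\sum_t\gamma_t\le\mathbb E_{\mathbb Q}\log\frac{\mathbb Q(\omega_2,\bar\omega_2|\omega_0,\omega_1,\bar\omega_1)}{\mathbb P(\omega_2|\omega_0,\omega_1)\,\mathbb P(\bar\omega_2|\omega_0,\bar\omega_1)}=2d_2+\mathsf H_k-I.$$
Given $\omega_0$, the variables $\omega_1,X_n,\bar\omega_1$ form a Markov chain. Data processing gives $I\le I(\omega_1;X_n|\omega_0)=\mathsf H_k-\mathsf H_{k-1}$. With (2),
$$\mathbb E_{\mathbb Q}\log\frac{\mathbb Q}{\mathbb W}\le d_1+d_2+\tfrac12(\mathsf H_k+I)\le\log2+\tfrac12(1+\log S).$$
Substituting into (4) proves (b). ∎

### A.2 Proof of Theorem 1

The simulated transitions in Lemma 2 are biased, so a failed attempt could harm the other factors. We control this by starting from an extremal pair of states.

Let $M'=M_i$, and let $M''$ be the product of the other factors. Choose $n_0$ attaining $\bar D_i$, and put $n=\kappa(S_i)n_0$. Write $\tau=\mathrm{sp}_i(h^\star)$ and $\Phi(z)=\max_xh^\star(x,z)$. Choose $x_0,y_0,z_0$ with
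$$h^\star(x_0,z_0)=\Phi(z_0)=h^\star(y_0,z_0)+\tau.$$
Define $V_n=\Phi$ and $V_t(z)=\max_bP''V_{t+1}(z,b)$. Consider an $n$-step run with final state $s_n$, in which $M''$ has states $Z_t$ and actions $b_t$. Its *shortfall* is
$$\Xi=\sum_{t<n}\big[V_t(Z_t)-P''V_{t+1}(Z_t,b_t)\big]+\big[\Phi(Z_n)-h^\star(s_n)\big].$$
Every bracket is nonnegative, and the last is at most $\tau$. If $Z_0=z_0$, telescoping gives $\mathbb E\,\Xi=V_0(z_0)-\mathbb E\,h^\star(s_n)$ under any policy.

By (1), $\mathbb E\,h^\star(s_n)\le h^\star(s_0)+ng^\star$ under any policy. Under a policy $\pi$ attaining the maximum in (1), $\mathbb E\,h^\star(s_n)\ge h^\star(s_0)+ng^\star-n$. With $\alpha=V_0(z_0)-\Phi(z_0)-ng^\star$, we obtain
$$\mathbb E\,\Xi\ge\alpha+\tau\quad\text{under any policy from }(y_0,z_0),\tag{5}$$
$$\mathbb E\,\Xi\le\alpha+n\quad\text{under $\pi$ from }(x_0,z_0).\tag{6}$$
Playing greedily for $V$ in $M''$ gives $\Xi\le\tau$, so (5) implies $\alpha\le0$. Since $\Xi\ge0$, (6) implies $\alpha\ge-n$. By (6) and Markov's inequality, the set $G$ of $\pi$-paths from $(x_0,z_0)$ with $\Xi\le2n$ has probability at least $1/2$.

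Run the controller of Lemma 2 from $(y_0,z_0)$, and play greedily for $V$ in $M''$ after an abort. By (a), the sum in $\Xi$ is a partial sum of the shortfall of a path in $G$. Hence $\Xi\le2n+\tau$ always. On the event in (b), $\Xi$ equals the shortfall of a path in $G$, so $\Xi\le2n$. If that event has probability $\varpi$, then (5) gives
$$\tau-n\le2n+(1-\varpi)\tau.$$
Therefore $\tau\le3n/\varpi\le6\sqrt e\,\kappa(S_i)\bar D_i\sqrt{S_i}$, and $6\sqrt e<10$. ∎

## B CONCENTRATION INEQUALITIES

Call an episode *good* if its estimates satisfy, for all $x\in\mathcal X$ and all reward factors,
$$\big\|\sqrt{\widehat P(\cdot|x)}-\sqrt{P(\cdot|x)}\big\|_2^2\le\bar\eta(x),\qquad|\widehat\mu_j-\mu_j|\le\sqrt{L/N^r_j},\tag{7}$$
$$|(\widehat P-P)h^\star(x)|\le\sigma_x(h^\star)\sqrt{\eta(x)}+\Lambda\eta(x).\tag{8}$$

**Lemma 3.** *With probability at least $1-3/T$, all episodes are good.*

*Proof.* Draw in advance an independent i.i.d. sample sequence for every entry of every factor. The bounds are trivial where data are missing. It therefore suffices to take union bounds over sample sizes in $[T]$. The reward bound follows from Hoeffding's inequality.

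By Chernoff's bound and $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$, an empirical frequency from $n$ samples satisfies $(\sqrt{\widehat p}-\sqrt p)^2\le2L/n$ except with probability $2e^{-2L}$. There are at most $mS^2AT$ such events. Sum over next states, and use that squared Hellinger distance is subadditive over product measures. This gives the first bound in (7).

For (8) we use the averaging argument of Hoeffding (1963, Section 5), also applied to FMDPs in arXiv:2612.09261. Fix $x$ and sample sizes $n_1,\dots,n_m$, and let $n=\min_in_i$. From each factor, independently select an ordered sample of size $n$ without replacement. This yields $n$ i.i.d. draws from $P(\cdot|x)$. Given the data, the conditional mean of their average of $h^\star$ is $\widehat Ph^\star(x)$.

By Jensen's inequality, the moment generating function of $\widehat Ph^\star(x)$ is at most that of this average. Bernstein's bound thus gives
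$$|(\widehat P-P)h^\star(x)|\le\sigma_x(h^\star)\sqrt{2u/n}+2\Lambda u/(3n)$$
except with probability $2e^{-u}$. Take $u=2mL$, use $1/n\le\nu(x)$, and take a union bound over at most $(SAT)^m$ cases. ∎

**Lemma 4.** *In a good episode, every $f:\mathcal S\to\mathbb R$ satisfies*
$$|\widehat\sigma_x(f)-\sigma_x(f)|\le\mathrm{sp}(f)\sqrt{\bar\eta(x)},\qquad|(\widehat P-P)f(x)|\le2\sigma_x(f)\sqrt{\bar\eta(x)}+\mathrm{sp}(f)\bar\eta(x).$$

*Proof.* Let $a=\sqrt{P(\cdot|x)}$, $\widehat a=\sqrt{\widehat P(\cdot|x)}$ and $f_0=f-Pf(x)$. By (7),
$$\widehat\sigma_x(f)\le\|\widehat af_0\|_2\le\sigma_x(f)+\mathrm{sp}(f)\sqrt{\bar\eta(x)}.$$
The reverse inequality follows by exchanging the two measures. For the second claim, apply Cauchy–Schwarz to $(\widehat P-P)f(x)=\langle\widehat a-a,(\widehat a+a)f_0\rangle$. ∎

## C REGRET ANALYSIS (THEOREM 2)

If $\Lambda>B$, then $\mathfrak R(T)\le T<\Lambda^2\Gamma^2$. So assume $\Lambda\le B$, and shift $h^\star$ to take values in $[0,\Lambda]$. All sums below run over the steps before the first episode that is not good. By Lemma 3, the remaining steps add at most $3$ to the expected regret. A subscript $t$ refers to the episode in force at time $t$ and to the pair $x_t=(s_t,a_t)$.

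**Counting.** At the $n$-th visit to an entry, the count in use is at least $n/2$. Since $\sum_{n\le T}2/n\le2L$, we get
$$\sum_t\eta_t\le8m^2SAL^2,\qquad\sum_t\bar\eta_t\le8\Gamma,\qquad\sum_t(\widetilde\mu_t-\mu)(x_t)\le3L\sqrt{RT/\ell},\tag{9}$$
using Cauchy–Schwarz for the last bound. By the doubling rule, there are at most $J=O(\Gamma)$ episodes.

**Optimism.** By (7), (8) and Lemma 4, $Q(x;h^\star)\ge\mu(x)+Ph^\star(x)$. So $h^\star$ has value at least $g^\star$ in step 2 of the algorithm, and
$$g^\star+h_t(s_t)\le Q(x_t;h_t).$$
Put $w_t=h_t-h^\star$, which takes values in $[-B,B]$. Apply (8) to $h^\star$, the second part of Lemma 4 to $w_t$, and its first part to $h_t$. This gives $Q(x_t;h_t)\le\mu(x_t)+Ph_t(x_t)+e_t$, where
$$e_t=2\sigma_t(h^\star)\sqrt{\eta_t}+3\sigma_t(w_t)\sqrt{\bar\eta_t}+6B\bar\eta_t+(\widetilde\mu_t-\mu)(x_t)\ge0.$$
In terms of the gap $\Delta_t=g^\star+h^\star(s_t)-\mu(x_t)-Ph^\star(x_t)\ge0$, we have shown
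$$\Delta_t+w_t(s_t)-Pw_t(x_t)\le e_t.\tag{10}$$
Let $\mathcal E=\mathbb E\sum_te_t$. Telescoping (10) within episodes gives $\mathbb E\sum_t\Delta_t\le\mathcal E+2BJ$. Telescoping $h^\star$ then gives
$$\mathbb E\,\mathfrak R(T)\le\mathcal E+2BJ+\Lambda+3.\tag{11}$$

**Variances.** If $0\le f\le b$ and $f(s_t)-Pf(x_t)\le d$ with $d\ge0$, then
$$\sigma_t^2(f)\le Pf^2(x_t)-f^2(s_t)+2bd.$$
Apply this to $f=w_t+B$ with $d=e_t$, which is allowed by (10). Apply it also to $f=h^\star$ with $d=1+\Delta_t$. After telescoping,
$$\mathbb E\sum_t\sigma_t^2(w_t)\le4B^2J+4B\mathcal E,\qquad\mathbb E\sum_t\sigma_t^2(h^\star)\le\Lambda^2+2\Lambda(T+\mathcal E+2BJ).$$
By Cauchy–Schwarz, (9), $\Lambda\le B$ and $m^2SAL^2\le\Gamma$,
$$\mathcal E\lesssim mL\sqrt{\Lambda SAT}+\sqrt{B\Gamma\mathcal E}+B\Gamma+L\sqrt{RT/\ell}.$$
Solve for $\mathcal E$, use $B\Gamma=\sqrt T$, and substitute into (11). ∎

## D LOWER BOUND (THEOREM 3)

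We call the factors *agents*. They are paid for travelling together, along a route that their own noise makes unpredictable. Separated agents have at most one way to reunite at a junction, because two lines over a finite field meet in at most one point. Finite planes play a similar role in pursuit games (Komarov and Winkler, 2013). The unknown parameters are small changes in the probability of a costly transition, as in Jaksch et al. (2010).

### D.1 Construction

Let $m$ be the largest integer with $40\cdot4^m\le S$, and let $H=\lfloor\bar D/64\rfloor$. For $D_0$ large enough, $m\ge10$ and $16\le H\le2^m$. Fix a prime $q\in(2^{m+1},2^{m+2})$. Identify the set of *labels* $U=\{0,\dots,2^m-1\}$ with $\{0,1\}^m$. Put
$$\tau=2^mH,\qquad\rho=1/(4\tau).$$
A *lane* is a pair $\lambda=(u,j)$ with $u\in U$ and $j$ an integer satisfying $0\le jH<q$. There are at most $5\cdot4^m/H$ lanes. The *slope* of the lane is $\alpha=2u+1+\mathbb I\{j=0\}$, which is less than $q$.

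**States.** An agent is idle, or on a *ramp* at position $(\lambda,c)$, or on the *track* at position $(\lambda,c)$. Here $c\in[4H-1]$ is a countdown. A track position with $c=1$ is a *junction*. On arriving at a junction, the agent draws a fair bit, which is part of its state but not of its position. There are at most $40\cdot4^m$ states.

**Actions.** For each lane $\lambda$, the action *launch* $\lambda$ leads from any state to ramp position $(\lambda,4H-1)$. The other $A'\ge A/2$ actions are *forward* actions, numbered from $0$. They act as follows.

- An idle agent stays idle. If $c\ge2$, the countdown decreases by one.
- From ramp position $(\lambda,1)$, a fair coin sends the agent to track position $(\lambda,4H-1)$ or makes it idle.
- At the junction of lane $(u,j)$ with slope $\alpha$, agent $i$ playing $a$ obtains a label $u'$ from $a\bmod2^m$ by overwriting the $i$-th bit with its own bit. Write
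$$(jH+\alpha u')\bmod q=j'H+r,\qquad0\le r<H.\tag{12}$$
The agent moves to track position $((u',j'),3H+r)$.

A move from a position with $c=1$ to a track position is an *entry*.

There is one exception to these rules. When agent 1 plays forward on the track, it *slips*, becoming idle, with probability $\rho$. This probability is reduced to $(1-\varepsilon)\rho$ at junctions. It is also reduced to $(1-\varepsilon)\rho$ at each other track position $y$ under one hidden forward action $\theta(y)$. We choose $\varepsilon\le1/2$ in Section D.3.

Each state-action pair has at most three next states. To be in a given state at time $8H$, an agent launches at the right moment. It then needs at most one favourable coin, one favourable bit, and no slip in $4H$ steps. Hence $p_{8H}\ge1/8$ and $\bar D_i\le64H\le\bar D$.

**Rewards.** The agents are *together* if they all have the same track position. Steps are of three kinds.

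- *Cruising* (reward $1$): the agents are together and all play forward, obtaining the same label if they are at a junction.
- *Boarding* (reward $3/4$): all play the same launch action, or all have the same ramp position and play forward.
- *Stray* (reward $0$): any other step.

Agents that are together remain so exactly when the step is cruising and there is no slip. All agents start idle. Let $N_{\rm c},N_{\rm b},N_{\rm s}$ count the three kinds of step up to time $T$. The total loss, $T$ minus the total reward, is $\mathcal L=N_{\rm b}/4+N_{\rm s}$.

### D.2 The Cost of Coming Together

A *formation* is a time $t$ at which the agents are together, but were not at time $t-1$. Let $F$ be the number of formations up to time $T$.

**Lemma 5.** *Under any policy, $\mathbb E\mathcal L\ge\tau\,\mathbb EF$.*

*Proof.* Consider a formation at time $t$ on lane $(u',j')$. Let $t_i$ be the step of agent $i$'s last entry, and $3H+r_i$ its countdown just after that entry. The countdowns agree at time $t$, so $t_i+r_i$ does not depend on $i$. Hence $|t_i-t_k|<H$ for all $i,k$. Moreover $t=\max_it_i+1$, since otherwise the agents were already together at time $t-1$.

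Let $t_0$ be the multiple of $H$ with $t_0<\min_it_i\le t_0+H$. Every $t_i$ is less than $t_0+2H$, and traversing a lane takes at least $3H$ steps. So during $[t_0-H,t_i]$, agent $i$ moves forward along a single lane, on a ramp or on the track. Its position at time $t_0$ determines $t_i$, and the bit or coin used at step $t_i$ is drawn after time $t_0$. In particular, each $t_0$ corresponds to at most one formation.

*Case 1: all positions at time $t_0$ agree.* The common position is on a ramp, since the agents are not together at time $t-1$. The formation therefore ends a complete run of $4H$ boarding steps, beginning with a common launch. Such runs are disjoint, and each succeeds with probability $2^{-m}$. The expected number of these formations is at most $2^{-m}\mathbb EN_{\rm b}/(4H)$.

*Case 2: the positions at time $t_0$ do not all agree.* The $H$ steps before $t_0$ are then stray. We claim that the positions at time $t_0$ determine $u'$. This is clear if some agent is on a ramp.

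Otherwise, take agents $i,k$ with different positions, on lanes $(u_i,j_i)$ and $(u_k,j_k)$. By (12) and $t_i+r_i=t_k+r_k$,
$$j_iH+t_i+\alpha_iu'\equiv j_kH+t_k+\alpha_ku'\pmod q.$$
If $\alpha_i\ne\alpha_k$, this determines $u'$. If $\alpha_i=\alpha_k$, then $u_i=u_k$, and $j_i,j_k$ are both zero or both positive. The integer $(j_i-j_k)H+t_i-t_k$ then has absolute value less than $q$, so it vanishes. Since $|t_i-t_k|<H$, we get $j_i=j_k$ and $t_i=t_k$, contradicting the choice of $i,k$. This proves the claim.

Given the history at time $t_0$, each agent thus needs one fresh bit or coin to take a prescribed value. This has probability at most $2^{-m}$. The blocks of $H$ steps before distinct values of $t_0$ are disjoint. So the expected number of these formations is at most $2^{-m}\mathbb EN_{\rm s}/H$.

Adding the two cases gives $\mathbb EF\le\mathbb E\mathcal L/\tau$. ∎

Let $N^\star$ count the cruising steps with reduced slip probability. Each slip in a cruising step ends a period that began with a formation. Hence $\mathbb EF\ge\rho\,\mathbb E[N_{\rm c}-\varepsilon N^\star]$, and Lemma 5 gives $\mathbb E\mathcal L\ge\frac14\mathbb E[N_{\rm c}-\varepsilon N^\star]$. Also $\mathcal L\ge\frac14(T-N_{\rm c})$. Averaging these two bounds,
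$$\mathbb E\mathcal L\ge\tfrac18\big(T-\varepsilon\,\mathbb EN^\star\big).\tag{13}$$

A policy that knows $\theta$ can board repeatedly until the agents are together, which takes $1/\rho$ steps on average. It can then cruise for $1/((1-\varepsilon)\rho)$ steps on average, using at each junction the label formed by the $m$ observed bits. The renewal-reward theorem gives
$$1-g^\star\le\frac14\cdot\frac{1-\varepsilon}{2-\varepsilon}\le\frac18\Big(1-\frac\varepsilon2\Big).$$
Together with (13),
$$\mathbb E\,\mathfrak R(T)\ge\frac\varepsilon8\Big(\frac T2-\mathbb EN^\star\Big).\tag{14}$$

### D.3 The Hidden Actions Are Rarely Used

Set
$$n=\lceil100\,T4^{-m}\rceil,\qquad\varepsilon=10^{-5}\sqrt{\frac{A'}{2\rho(n+1)}}.$$
Since $T\ge\tau4^mA$, we have $\varepsilon\le1/2$ and $n+1\le102\,T4^{-m}$.

**Lemma 6.** *If the $\theta(y)$ are independent and uniform, then $\mathbb EN^\star\le T/4$ for every algorithm.*

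*Proof.* The entries of agent 1 are at least $3H$ steps apart, and the first occurs at step $4H$ or later. So there are at most $T/(3H)$ of them, and junction steps contribute at most $T/48$ to $N^\star$.

Call the time that agent 1 spends on a lane after its $k$-th entry its $k$-th *stay*. A stay has fewer than $4H$ steps and visits each position at most once. Let $\Sigma_k$ be the set of lanes that occur at least $n$ times among the first $k$ entries. Then
$$|\Sigma_k|\le\frac T{3Hn}\le\frac{4^m}{300H}.$$
Call stay $k+2$ *late* if its lane is in $\Sigma_k$. Call all other stays *early*.

*Late stays.* Suppose stay $k+2$ contains a cruising step, and entries $k+1$ and $k+2$ are not both cruising steps. Then a formation occurs during stay $k+1$ or $k+2$. By Lemma 5, such stays contribute at most $8H\,\mathbb EF\le8T2^{-m}$ steps in expectation.

Now consider the event that both entries are cruising steps. Condition on the history just after entry $k$, on a lane $(u_0,j_0)$ with slope $\alpha_0$. In a cruising junction step, the label consists of the $m$ fresh bits. So for each $(u_1,u_2)\in U^2$, the probability that both entries are cruising with these labels is at most $4^{-m}$.

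Let $(u_1,j_1)$ and $(u_2,j_2)$ be the resulting lanes, and $r_1,r_2$ the remainders in (12). Applying (12) twice,
$$(\alpha_0+2u_2)\,u_1\equiv(j_2-j_0)H+r_1+r_2-\beta u_2\pmod q,\qquad\beta\in\{1,2\}.$$
At most one label $u_2$ satisfies $\alpha_0+2u_2\equiv0$. For a lane $(u_2,j_2)$ with any other label, the right side takes at most $4H$ values. So at most $4H$ labels $u_1$ lead to that lane. The probability of entering $\Sigma_k$ through two cruising entries is therefore at most
$$2^{-m}+4H\,4^{-m}|\Sigma_k|\le2^{-m}+1/75.$$
In total, late stays contribute at most $8T2^{-m}+\frac43T(2^{-m}+1/75)\le0.03\,T$ to $\mathbb EN^\star$.

*Early stays.* Each step of an early stay is among the first $n+1$ visits of agent 1 to its position. Fix a track position $y$ that is not a junction, and fix $\theta$ at all other positions. Let $Y_a$ count the uses of forward action $a$ in the first $n+1$ visits to $y$.

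Let $\mathbb E_a$ refer to the model with $\theta(y)=a$, and $\mathbb E_\circ$ to the model with no reduced action at $y$. Stop the trajectory after these visits, or at time $T$. The relative entropy between the two stopped laws is
$$\mathrm{kl}\big(\rho,(1-\varepsilon)\rho\big)\,\mathbb E_\circ Y_a\le4\rho\varepsilon^2\,\mathbb E_\circ Y_a.$$
Since $\sum_aY_a\le n+1$, Pinsker's and Jensen's inequalities give
$$\frac1{A'}\sum_a\mathbb E_aY_a\le(n+1)\Big(\frac1{A'}+\varepsilon\sqrt{\frac{2\rho(n+1)}{A'}}\Big)\le2\cdot10^{-5}(n+1).$$
There are at most $20\cdot4^m$ track positions, so these steps contribute at most $0.05\,T$.

The three contributions sum to less than $T/4$. ∎

### D.4 Proof of Theorem 3

By (14) and Lemma 6, some $\theta$ gives
$$\mathbb E\,\mathfrak R(T)\ge\varepsilon T/32\gtrsim\sqrt{H8^mAT}\gtrsim S^{3/4}\sqrt{\bar DAT}.$$

For the span, note that (13) holds for every policy and every horizon. Hence $1-g^\star\ge(1-\varepsilon)/8\ge1/16$. Among the states in which the agents are together, take $s$ minimizing $h^\star$, and play a cruising action. Without a slip the agents remain together, and a slip changes only the first factor. So (1) gives
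$$g^\star+h^\star(s)\ge1+h^\star(s)-\rho\,\mathrm{sp}_1(h^\star).$$
Therefore $\mathrm{sp}_1(h^\star)\ge1/(16\rho)=\tau/4\gtrsim\bar D\sqrt S$. ∎

## E PROPERTIES OF THE DEADLINE DIAMETER (LEMMA 1)

Write $D=D(M)$.

**Part 1.** Repeating $n$-step attempts reaches any target in expected time at most $n/p_n$. The sequence $p_n$ is nondecreasing, since the first steps may be played arbitrarily. So for large $n$, all factors of a product can reach their targets at time $n$ with positive probability.

**Part 2.** Let $o$ be the state that can be kept fixed. By Markov's inequality, $o$ can be reached from any state within $2D$ steps with probability at least $1/2$. By the same bound and the pigeonhole principle, for each $y$ there is $n_y\le2D$ such that $y$ can be reached from $o$ in exactly $n_y$ steps with probability at least $1/(4D)$.

If $o$ is reached at time $t\le2D$, wait there for $k=\lfloor4D\rfloor-t-n_y$ steps and then head for $y$. This gives $p_{\lfloor4D\rfloor}\ge1/(8D)$, so $\bar D(M)\le32D^2$.

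**Part 3.** Two copies meet a deadline $n$ simultaneously with probability at least $p_n^2$. Hence $D^{(2)}\le\min_nn/p_n^2\le\bar D(M)^2$.

Conversely, assume $D^{(2)}<\infty$. One copy can simulate the other, so $D\le D^{(2)}$. Fix a state $o$. Call a distribution on the nonnegative integers *realizable* if it is the law of a randomized stopping time at which some policy started from $o$ is at $o$. Realizable laws are closed under convolution.

For $k\ge1$, start one copy at $o$ at time $-k$, playing arbitrarily, and a second copy at $o$ at time $0$. Steer the pair to $(o,o)$, arriving at a time $\zeta_k$ with $\mathbb E\zeta_k\le D^{(2)}$. Since either copy can simulate the other, the laws of both $\zeta_k$ and $\zeta_k+k$ are realizable.

Let $J=\lceil\log_2(4D+1)\rceil$, and let $\zeta=\sum_{j<J}\zeta_{2^j}$ with independent terms. By binary expansion, the law of $\zeta+k$ is realizable for every integer $0\le k\le4D$. By Markov's inequality and the pigeonhole principle, some $n^\circ\le2JD^{(2)}$ has $\mathbb P(\zeta=n^\circ)\ge1/(6JD^{(2)})$.

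In the proof of Part 2, replace the wait of $k$ steps by a return to $o$ in exactly $n^\circ+k$ steps. This succeeds with probability at least $1/(6JD^{(2)})$. The deadline becomes $n^\circ+\lfloor4D\rfloor\le6JD^{(2)}$, and it is met with probability at least $1/(48JDD^{(2)})$. Hence $\bar D(M)\le288J^2(D^{(2)})^3$. ∎
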